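\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,geometry}
\newcommand{\I}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\begin{document}

\title[Limits of Exact Semidefinite Convexification]{The Limits of Exact Semidefinite
Convexification for QCQP with Bounded Complex Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen, Atamt\"urk and Oren described the convex hull of the $2\times2$ rank-one Hermitian
matrices with bounded magnitudes and a bounded phase difference. We ask on which networks the
corresponding hull has an exact semidefinite description, of any size and with any auxiliary
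variables. We prove that there is none, for every nondegenerate choice of bounds, once the network
has a cycle through four or more buses. For each kind of bound on its own we classify the networks
completely. With magnitude bounds, a description exists exactly on cactus networks. With angle
bounds, a description exists for all bounds exactly when every cycle is a triangle, and we give
one of linear size that uses $5\times5$ doubly nonnegative matrices.
\end{abstract}

\maketitle

\section{Introduction}

Quadratically constrained quadratic programs (QCQP) in complex variables arise in signal processing
and in optimal power flow. Global solvers lift them by setting $X=xx^*$, and the quality of the
resulting bounds depends on how well the set of rank-one matrices is convexified.
Let $G=(V,E)$ be a connected simple graph, whose vertices we call buses. We consider the following
constraints on $x\in\C^V$:
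\begin{subequations}
\begin{align}
&\ell_i\le |x_i|\le u_i, && i\in V,\label{eq:mag}\\
&x_i\bar x_j\in\{se^{\I\theta}: s\ge0,\ \theta\in I_{ij}\}, && ij\in E.\label{eq:ang}
\end{align}
\end{subequations}
Here $0\le\ell_i\le u_i$, $u_i>0$, and $I_{ij}=-I_{ji}$ is a closed interval in $(-\pi/2,\pi/2)$.
Write $[X]_G$ for the diagonal and edge entries of a Hermitian matrix $X$. Both constraints amount
to linear inequalities on $[xx^*]_G$. Define
\[
\J(G):=\{[xx^*]_G: x\text{ satisfies \eqref{eq:mag} and \eqref{eq:ang}}\}.
\]
Let $\J_M(G)$ and $\J_A(G)$ be the sets obtained by imposing only \eqref{eq:mag} and only
\eqref{eq:ang}, respectively. The magnitude bounds are \emph{nondegenerate} if $\ell_i<u_i$ at all
buses but at most one; the exception allows for a reference bus or a homogenizing variable. The
angle bounds are \emph{nondegenerate} if some $\theta\in\R^V$ has $\theta_i-\theta_j$ in the
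interior of $I_{ij}$ for every edge. A set is \emph{semidefinite representable} (SDr) if it is a
linear image of the solution set of a linear matrix inequality. No limit is placed on the size of
this inequality. The class of SDr sets is closed under finite intersections, linear images,
closures, duals, and convex hulls of finite unions (see \cite{Sch}).

For a single edge, Chen, Atamt\"urk and Oren \cite{CAO} proved that $\conv\J(G)$ is obtained from
the standard semidefinite relaxation by adding two linear inequalities, and they based a spatial
branch-and-cut method on this description. Closely related cuts were developed by Coffrin et
al.\ \cite{CHV}. Eltved and Burer \cite{EB} derived the two inequalities from a larger family of
cuts. Xu et al.\ \cite{XLDL} extended the one-edge hull to other phase sets, and their
three-variable example shows that the edge hulls together with $X\succeq0$ are not exact. It is
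therefore natural to look for the hull of a cycle, a clique or a whole network, as Anstreicher and
Burer \cite{AB} did for real boxes of dimension at most three.

Such a description need not exist. Scheiderer \cite{Sch} found the first convex semialgebraic sets
that are not SDr, and Bodirsky, Kummer and Thom \cite{BKT} proved that the copositive cones of
order at least five are among them. The latter is the closest earlier result known to us. It
concerns dense real matrices of order at least five, and does not decide the question for order
four or for sparse networks such as rings.

In this paper we prove three theorems. First, if $G$ has a cycle of length at least four, then
$\conv\J(G)$ is not SDr for \emph{any} nondegenerate bounds, however narrow
(Theorem~\ref{thm:both}). This covers every $2$-connected network other than the triangle, and it
implies that no finite branching tree with semidefinite relaxations is exact for all objectives.
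Second, for nondegenerate bounds $\conv\J_M(G)$ is SDr if and only if $G$ is a \emph{cactus}, that
is, every block of $G$ is an edge or a cycle (Theorem~\ref{thm:mag}). Thus either the standard
relaxation is already exact, or no semidefinite formulation is. Third, $\conv\J_A(G)$ is SDr for
all bounds if and only if $G$ has no cycle of length at least four (Theorem~\ref{thm:ang}). The
positive part rests on an explicit three-bus hull.

We do not settle representability when both kinds of bounds are present and every block is an edge
or a triangle. If there is a triangle, we show that no fixed level of the sum-of-squares hierarchy
is exact (Proposition~\ref{prop:sos}).

Section~\ref{sec:core} establishes an obstruction in four variables. Section~\ref{sec:net}
transfers it to networks and gives the convex hull descriptions, and Section~\ref{sec:con}
concludes. A lemma on semialgebraic functions is proved in the appendix.

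\section{The Obstruction in Four Variables}\label{sec:core}

Let $z=(z_0,z_1,z_2,z_3)\in\C^4$ and let $\Gamma$ be a graph on $\{0,1,2,3\}$. A Hermitian form is
\emph{supported on} $\Gamma$ if it is a linear function of $[zz^*]_\Gamma$. Write $C_4$ for the
cycle with edges $01,12,23,30$. A \emph{diamond} is any graph with five edges on these four
vertices. We consider three configurations, each consisting of a graph and three Hermitian forms:
\[
\begin{array}{c|l|l|l|l}
 & \Gamma & g_1 & g_2 & g_3\\ \hline
\text{I} & C_4\text{ or a diamond} & |z_0|^2-|z_2|^2 & |z_0|^2-|z_1|^2 & \im(z_3\bar z_0)\\
\text{II} & \text{a diamond} & |z_0|^2-|z_2|^2 & |z_0|^2-|z_1|^2 & |z_0|^2-|z_3|^2\\
\text{III} & C_4 & \im(z_2\bar z_1) & \im(z_1\bar z_0) & \im(z_2\bar z_3)
\end{array}
\]
In each of them let $\Omega:=\{z\in\C^4: g_1(z),g_2(z),g_3(z)\ge0\}$.

The argument has three steps. We construct valid inequalities that restrict to a simple chord
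inequality on certain complex lines. We show that the limit of this inequality is not a sum of
squares, even if arbitrary roots of the constraints are allowed. Finally we show that a
semidefinite representation would yield such a sum of squares. The last step works because the
sizes of $g_1,g_2,g_3$ on our lines can be chosen independently.

\subsection{Valid Inequalities}

Fix $0<t<1$ and $0<b<a<1$, and put $c:=1-at^2$. For $\zeta=\sigma+\I\tau$ let
\[
\rho:=\re\big((\zeta-t^2)(1+\bar\zeta)\big)=|\zeta|^2+(1-t^2)\sigma-t^2 .
\]
We define an affine map $\zeta\mapsto z(\zeta)$. In configurations I and II take
\[
z_0=1+\zeta+a(\zeta-t^2)=c+(1+a)\zeta,\qquad z_1=1+\zeta-a(\zeta-t^2),\qquad z_2=c-(1+a)\zeta,
\]
with $z_3=z_0+b\zeta$ in I and $z_3=z_0+\I b\zeta$ in II. In configuration III take
\[
z_0=1-\I a\zeta,\quad z_1=1+\I a\zeta,\quad
z_2=1+\zeta+\I b(\zeta-t^2),\quad z_3=1+\zeta-\I b(\zeta-t^2).
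\]
Expanding the products gives the values of $g=(g_1,g_2,g_3)$ at $z(\zeta)$:
\begin{equation}\label{eq:g}
\begin{aligned}
\text{I}:&\quad \big(4c(1+a)\sigma,\ \ 4a\rho,\ \ bc\tau\big),\\
\text{II}:&\quad \big(4c(1+a)\sigma,\ \ 4a\rho,\ \ 2bc\tau-b^2|\zeta|^2\big),\\
\text{III}:&\quad \big((1+abt^2)\tau-(a-b)\sigma-a|\zeta|^2-bt^2,\ \ 2a\sigma,\ \ 2b\rho\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:valid}
In each configuration there is a Hermitian form $f$, supported on $\Gamma$ and positive on
$\Omega\setminus\{0\}$, such that
\[
f(z(\zeta))=\sigma/t^2+\tau/t-1+t\|z(\zeta)\|^2\qquad\text{for all }\zeta\in\C.
\]
\end{lemma}

\begin{proof}
Suppose that $z(\zeta)\in\Omega$. In all three cases \eqref{eq:g} gives $\sigma,\tau,\rho\ge0$.
These imply the chord inequality
\begin{equation}\label{eq:chord}
\sigma/t^2+\tau/t\ge1 .
\end{equation}
Indeed, otherwise $\zeta$ is a convex combination of $0$, $t^2$ and $\I t$ with positive weight on
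$0$. The convex function $\rho$ takes the values $-t^2,0,0$ at these points, so $\rho(\zeta)<0$.

Write $z_j(\zeta)=c_j(1+v_j\zeta)$ with $c_j\ne0$. In I the slopes $v_j$ are real and satisfy
$v_2<v_1<v_0<v_3$. In II the first three are the same and $v_3$ is not real. In III we have
$v_1=\I a=\bar v_0$ and $v_2=(1+\I b)/(1-\I bt^2)=\bar v_3$, and $v_2$ has positive real and
imaginary parts; so $v_0,v_1,v_2,v_3$ are consecutive vertices of an isosceles trapezoid. Hence the
slopes are always distinct, and in I and III they lie in cyclic order on a line or a circle. Let
\[
L:=\{z: z_j=c_j(\lambda+\mu v_j)\text{ for all }j,\ \ \lambda,\mu\in\C\}.
\]
On $L$, the parameters $\lambda,\mu$ are linear functions of the two coordinates of any one edge of
$\Gamma$. Using these functions, define a form supported on $\Gamma$ by
\[
H:=\re(\mu\bar\lambda)/t^2+\im(\mu\bar\lambda)/t-|\lambda|^2 .
\]
It is nonnegative on $L\cap\Omega$: it vanishes if $\lambda=0$, and otherwise \eqref{eq:chord}
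applies with $\zeta=\mu/\lambda$.

Next we find a positive semidefinite form $F$, supported on $\Gamma$, with kernel $L$. If $\Gamma$
is a diamond, then on $L$ each of the two vertices of degree two is a linear function of its two
neighbors. Let $F$ be the sum of the squared moduli of these two relations. If $\Gamma=C_4$, choose
a M\"obius transformation taking $v_0,\dots,v_3$ to real numbers $w_0<w_1<w_2<w_3$. Then
$L=\{z:z_j=c_j'(\lambda'+\mu'w_j)\}$ for some $c_j'\neq0$. With $y_j:=z_j/c_j'$ put
\[
F:=\sum_{j=0}^2\frac{|y_{j+1}-y_j|^2}{w_{j+1}-w_j}-\frac{|y_3-y_0|^2}{w_3-w_0}.
\]
By the Cauchy--Schwarz inequality $F\ge0$. Equality holds exactly when the three quotients
$(y_{j+1}-y_j)/(w_{j+1}-w_j)$ agree, that is, on $L$.

The unit vectors of $\Omega$ form a compact set, on which $H+t\|z\|^2>0$ wherever $F=0$. So
$f:=H+t\|z\|^2+MF$ has the required properties for large $M$.
\end{proof}

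\subsection{An Inequality without a Certificate}

Substitute $\zeta=t^2p+\I tq$. Then \eqref{eq:chord} reads $p+q\ge1$, and $\rho/t^2$ tends to
$r:=p+q^2-1$ as $t\to0$. Let $T:=\{(p,q)\in\R^2:p,q,r>0\}$. For an integer $d\ge1$ consider the ring
\[
\mathcal A_d:=\R[p^{\pm1/d},q^{\pm1/d},r^{\pm1/d}]
\]
of functions on $T$. The next proof combines two known ideas: the degree obstruction for unbounded
sets of Kuhlmann and Marshall \cite{KM}, and the density of real points on Fermat curves, as used
for the Horn form in \cite[Example 3.4]{BKT}.

\begin{lemma}\label{lem:fermat}
For every $d$, the function $p+q-1$ is not a sum of squares in $\mathcal A_d$.
\end{lemma}

\begin{proof}
Put $p=(y_1/y_0)^{2d}$, $q=(y_2/y_0)^{d}$, $r=(y_3/y_0)^{2d}$, and
\[
\Phi:=y_0^{2d}+y_3^{2d}-y_1^{2d}-y_2^{2d},\qquad h:=y_1^{2d}+y_0^dy_2^d-y_0^{2d}.
\]
The points of $T$ correspond to the rays of $\Sigma:=\{y\in\R^4:y>0,\ \Phi(y)=0\}$. If $p+q-1$ is a
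sum of squares, then clearing denominators gives
\[
m^2h=\textstyle\sum_jP_j^2\quad\text{on }\Sigma,
\]
where $m$ is a monomial and the $P_j$ are forms of degree $d+\deg m$. Choose such an identity with
$\deg m$ minimal.

Suppose that $y_k$ divides $m$. The zeros of $\Phi$ with $y_k=0$ and the other three coordinates
positive lie in the closure of $\Sigma$, so every $P_j$ vanishes at them. The ternary form
$\Phi|_{y_k=0}$ is irreducible, because it defines a smooth complex projective curve. It changes
sign in the open octant, so its zeros there are Zariski dense in its zero set. It therefore divides
$P_j|_{y_k=0}$, and $P_j=y_kP_j'+\Phi R_j$ for suitable forms $P_j',R_j$. Now
$(m/y_k)^2h=\sum_jP_j'^2$ on $\Sigma$, contrary to minimality.

Thus $m=1$. The form $\sum_jP_j^2-h$ has degree $2d$ and vanishes on $\Sigma$. By the same density
argument it equals $\lambda\Phi$ for some $\lambda\in\R$. Hence $h+\lambda\Phi\ge0$ on $\R^4$. The
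point $(1,0,0,0)$ gives $\lambda\ge1$, while $(0,0,1,0)$ gives $\lambda\le0$.
\end{proof}

\subsection{Passing to the Limit}

We use the following criterion of Scheiderer. It is \cite[Theorem 3.4]{Sch}, composed with a
semialgebraic section as in \cite[Remark 3.5]{Sch}.

\begin{lemma}[\cite{Sch}]\label{lem:sch}
Let $S$ be a semialgebraic set whose convex hull is SDr. There is a semialgebraic map
$\eta:S\to\R^N$ such that every affine function that is nonnegative on $S$ equals $\eta^TQ\eta$ on
$S$ for some $Q\succeq0$.
\end{lemma}

Along our lines $\eta$ may blow up or degenerate, and the matrices $Q$ are not controlled. The next
lemma shows that a limit can be taken nonetheless. Let $\mathbb F$ be the field of convergent real
Laurent series in $\varepsilon$ with finitely many negative powers.

\begin{lemma}\label{lem:limit}
Let $\eta_k\in\mathcal A_d^N$ for $k\ge -k_0$, and suppose that
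$\eta(P):=\sum_k\eta_k(P)\varepsilon^k$ belongs to $\mathbb F^N$ for every $P\in T$. Suppose that
real matrices $Q_\varepsilon\succeq0$ satisfy
\[
\lim_{\varepsilon\downarrow0}\eta(P)^TQ_\varepsilon\eta(P)=h(P)\in\R\qquad\text{for every }P\in T.
\]
Then $h$ is a sum of squares in $\mathcal A_d$.
\end{lemma}

\begin{proof}
Let $\nu$ be the dimension of the $\mathbb F$-span of the vectors $\eta(P)$; we may assume
$\nu\ge1$. Select $\nu$ coordinates onto which this span projects isomorphically. Let
$\Delta(P_1,\dots,P_\nu)\in\mathbb F$ be the determinant of $\eta(P_1),\dots,\eta(P_\nu)$ in these
coordinates. Its order in $\varepsilon$ is at least $-\nu k_0$, so we can fix points
$P_1,\dots,P_\nu$ for which it is nonzero and of least order. By Cramer's rule,
\[
\eta(P)=\sum_{i=1}^\nu\beta_i(P)\eta(P_i),\qquad
\beta_i(P):=\frac{\Delta(P_1,\dots,P_{i-1},P,P_{i+1},\dots,P_\nu)}{\Delta(P_1,\dots,P_\nu)} .
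\]
Each $\beta_i(P)$ has nonnegative order, so it tends to its constant coefficient
$\beta^0_i(P)$. Since $\beta_i$ is a fixed $\mathbb F$-linear combination of the components of
$\eta$, we have $\beta^0_i\in\mathcal A_d$. The matrices
$(\eta(P_i)^TQ_\varepsilon\eta(P_j))_{i,j}$ are positive semidefinite with convergent diagonal. So
they converge to some $Q\succeq0$ along a sequence $\varepsilon\downarrow0$. Along this sequence we
obtain $h(P)=\beta^0(P)^TQ\beta^0(P)$ for every $P$.
\end{proof}

\begin{proposition}\label{prop:core}
Consider one of the configurations I--III. Let $Z\subseteq\Omega$ be a semialgebraic set that
contains all $z\in\Omega$ with $z_0=1$ in some neighborhood of $\one=(1,1,1,1)$. Then
$\conv\{[zz^*]_\Gamma:z\in Z\}$ is not SDr.
\end{proposition}

\begin{proof}
Suppose that it is, and regard the map $\eta$ of Lemma~\ref{lem:sch} as a function of $z$. On
$\{z_0=1\}\cong\R^6$ the $g_j$ vanish at $\one$ and have independent differentials there. Complete
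them by three real linear functions $\xi$ to local semialgebraic coordinates $(g,\xi)$. Then $\eta$
is defined on $(0,\epsilon)^3\times\Xi$, where $\Xi$ is a small open ball. Lemma~\ref{lem:exp} in
the appendix gives $\xi^0\in\Xi$ and integers $K,d\ge1$ with the following property. Put
\begin{equation}\label{eq:s}
s_1:=g_1^{1/d},\qquad s_2:=(g_2/g_1^K)^{1/d},\qquad s_3:=(g_3/g_2^K)^{1/d}.
\end{equation}
For small $s>0$ and $\xi$ near $\xi^0$, each component of $\eta$ is a convergent power series in
$(s,\xi-\xi^0)$ divided by a monomial in $s$.

Let $\hat z$ be the point with $g=0$ and $\xi=\xi^0$, and let $D:=\operatorname{diag}(\hat z)$. In
I, $|\hat z_1|=|\hat z_2|=1$ and $\hat z_3>0$. In II all entries of $\hat z$ have modulus one, and
in III they are all positive. In every case $g_j(Dz)$ is a positive constant multiple of $g_j(z)$,
so $D\Omega=\Omega$.

Set $a=t^{A}$ and $b=t^{B}$, with integers $1\le A<B$ to be chosen. For $P=(p,q)\in T$ define
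\[
z^t(P):=Dz(\zeta)/z_0(\zeta),\qquad\zeta=t^2p+\I tq .
\]
Let $O(t)$ denote a power series in $t$ with zero constant term, whose coefficients are polynomials
in $(p,q)$, and which converges for each fixed $P$ and small $t$. Then $z^t(P)=\hat z+O(t)$, so
$\xi=\xi^0+O(t)$. By \eqref{eq:g},
\begin{equation}\label{eq:scales}
g_j(z^t(P))=\kappa_jt^{e_j}(\gamma_j+O(t)),\qquad j=1,2,3,
\end{equation}
with constants $\kappa_j>0$. Here $\gamma=(p,r,q)$ and $e=(2,A+2,B+1)$ in I and II, while
$\gamma=(q,p,r)$ and $e=(1,A+2,B+2)$ in III.

Choose $A$ and then $B$ so that $e_2>Ke_1$ and $e_3>Ke_2$, and put $\varepsilon:=t^{1/d}$. By the
binomial series, each $s_j$ evaluated at $z^t(P)$ is a convergent power series in $\varepsilon$
with zero constant term and coefficients in $\mathcal A_d$. Consequently $z^t(P)\in Z$ for small
$t$, and $\eta(z^t(P))$ has an expansion of the kind required in Lemma~\ref{lem:limit}.

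Let $f_t$ be the form of Lemma~\ref{lem:valid}. The form $f_t\circ D^{-1}$ is supported on $\Gamma$
and nonnegative on $Z$, so it equals $\eta^TQ_\varepsilon\eta$ for some $Q_\varepsilon\succeq0$.
Its value at $z^t(P)$ is
\[
\frac{p+q-1+t\|z(\zeta)\|^2}{|z_0(\zeta)|^2},
\]
which tends to $p+q-1$. By Lemma~\ref{lem:limit} this function is a sum of squares in
$\mathcal A_d$, contradicting Lemma~\ref{lem:fermat}.
\end{proof}

\section{Convex Hulls on Networks}\label{sec:net}

The following lemma reduces a network to four variables. It applies to each of $\J(G)$, $\J_M(G)$
and $\J_A(G)$, and ``feasible'' refers to the constraints of the set in question.

\begin{lemma}\label{lem:contract}
Let $\hat x$ be feasible with no zero entry, and let $V_0,\dots,V_3$ be disjoint nonempty connected
sets of buses. Suppose that for each edge $kl$ of $\Gamma$ some edge of $G$ joins $V_k$ to $V_l$.
Let
\[
Z:=\{z\in\C^4:\text{some feasible $x$ has $x_i=\hat x_iz_k$ for all $k$ and all $i\in V_k$}\}.
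\]
If the hull on $G$ is SDr, then so is $\conv\{[zz^*]_\Gamma:z\in Z\}$. If \eqref{eq:mag} is imposed
and $|\hat x_o|=u_o$ for some $o\in V_0$, the same holds for $Z':=\{z\in Z:|z_0|=1\}$.
\end{lemma}

\begin{proof}
The sum of $|x_i/\hat x_i-x_j/\hat x_j|^2$ over the edges inside the sets $V_k$ is a nonnegative
linear function of $[xx^*]_G$. Setting it to zero defines a face of the hull, which is SDr. The
required set is a linear image of this face. For $Z'$, add the nonnegative affine function
$u_o^2-|x_o|^2$.
\end{proof}

\subsection{Magnitude and Angle Bounds}

\begin{thm}\label{thm:both}
Suppose that $G$ has a cycle of length at least four. Then for all nondegenerate magnitude and
angle bounds, $\conv\J(G)$ is not SDr.
\end{thm}

\begin{proof}
Let $\mathcal B$ be the block that contains the cycle. If a bus of $\mathcal B$ has fixed
magnitude, call it $o$. Otherwise let $o$ be any bus of $\mathcal B$.

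We first make exactly one angle bound active. Take strictly feasible phases $\theta$, and consider
the component of $G-o$ that contains $\mathcal B-o$. The edges leaving this component are edges of
$\mathcal B$ at $o$. After a small perturbation of $\theta$, their slacks
$\theta_j-\theta_o-\min I_{jo}$ are distinct. Lower all phases in the component by the smallest
slack. Then $\theta_{o'}-\theta_o=\min I_{o'o}$ for one edge $oo'$ of $\mathcal B$, and all other
angle bounds are strict.

Put $V_0:=\{o\}$ and $V_3:=\{o'\}$. If $oo'$ lies on a cycle of length at least four, split the rest
of that cycle into paths $V_1,V_2$ so that Lemma~\ref{lem:contract} applies with $\Gamma=C_4$.
Otherwise every other bus of $\mathcal B$ forms a triangle with $oo'$, since in a $2$-connected
graph any vertex and any edge lie on a common cycle. In that case let $V_1,V_2$ be two such buses
and let $\Gamma$ be the resulting diamond.

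Let $\hat x$ have phases $\theta$. Give it magnitude $u_i$ at $o$ and at one bus in each of
$V_1,V_2$, and magnitude $(\ell_i+u_i)/2$ elsewhere. Every $z\in Z'$ satisfies
$|z_1|,|z_2|\le1=|z_0|$. It also satisfies $\im(z_3\bar z_0)\ge0$, because $I_{o'o}$ is shorter
than $\pi$. So $Z'\subseteq\Omega$ in configuration~I. Conversely, let $z\in\Omega$ be near $\one$
with $z_0=1$. Set $x_i=\hat x_iz_k$ on $V_k$ and $x_i=\hat x_i$ elsewhere. Every constraint other
than the three just listed is either strict at $\hat x$ or unchanged, so $z\in Z'$. The theorem
follows from Proposition~\ref{prop:core} and Lemma~\ref{lem:contract}.
\end{proof}

In particular, for no order $n\ge4$ is there a semidefinite description of the $n\times n$ analogue
of the hull in \cite{CAO}. Finite branching does not remove the obstruction.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:both}, let $R_1,\dots,R_k$ be SDr sets that cover $\J(G)$,
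for instance the leaf relaxations of a branch-and-cut tree. Then some linear objective has a
strictly smaller infimum on $\bigcup_jR_j$ than on $\J(G)$.
\end{corollary}

\begin{proof}
Otherwise the compact set $\conv\J(G)$ is the closed convex hull of $\bigcup_jR_j$, which is SDr.
\end{proof}

\subsubsection*{The Real Case}
The hypothesis on the angles cannot be dropped. If $|V|=4$ and all $I_{ij}=\{0\}$, with $\ell>0$,
then $x$ may be taken in a real box. Moving along the ray through $x$ writes $xx^T$ as a convex
combination of two such matrices from facets of the box. The facets have dimension at most three,
so the hull is SDr by \cite{AB}.

\subsubsection*{Comparison with the Sum-of-Squares Hierarchy}
Write \eqref{eq:mag} and \eqref{eq:ang} as quadratic inequalities $c_j(x)\ge0$, using the bounds on
$|x_i|^2$, the two sides of each sector, and $\re(x_i\bar x_j)\ge0$. Call level $k$ \emph{exact} if
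every affine function of $[xx^*]_G$ that is positive on $\J(G)$ equals
$\sum_J S_J\prod_{j\in J}c_j$, where the $S_J$ are sums of squares of polynomials of degree at most
$k$ in $\re x$ and $\im x$. This form includes the real and complex certificates of \cite{JM}.

\begin{proposition}\label{prop:sos}
If $G$ has a cycle and the bounds are nondegenerate, then no level is exact.
\end{proposition}

\begin{proof}
The affine functions with a certificate of level $k$ form an SDr cone. So exactness would make
$\conv\J(G)$ SDr by duality. By Theorem~\ref{thm:both} we may therefore assume that some block is a
triangle $\{0,1,2\}$. Choose $o=0$ and $o'=1$ as in that proof, but raise the phases instead of
lowering them. Put the three magnitudes of $\hat x$ at their upper bounds, and the others at their
midpoints. Let $z_i=x_i/\hat x_i$. Where $|z_0|=1$, the active constraints on $z_1,z_2$ are positive
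multiples of $g_1,g_2$ from configuration~I and of $g_3:=\im(z_0\bar z_1)$.

Use the first three coordinates of the line of configuration~I with $a=1/2$. Then
$g_3=(1+t^2)\tau$. The proof of Lemma~\ref{lem:valid} applies, with $F$ the squared modulus of the
one linear relation on the triangle. Adding a large multiple of $1-|z_0|^2$ makes $f_t$ positive on
the compact set $\J(G)$.

If level $k$ is exact, this function is $\eta^TQ_t\eta$ with $Q_t\succeq0$, where $\eta$ lists the
monomials of degree at most $k$ times the square roots of the products of the $c_j$. Evaluate at
$z(\zeta)/z_0(\zeta)$ with $\zeta=t^2p+\I tq$, keeping the other buses at $\hat x$. There each $c_j$
is zero, is a positive constant plus $O(t)$, or has the form \eqref{eq:scales}. So
Lemma~\ref{lem:limit} applies with $d=2$ and contradicts Lemma~\ref{lem:fermat}.
\end{proof}

\subsection{Magnitude Bounds}

For the positive results we need to join blocks. Suppose that $G'$ and $G''$ share a single bus
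$v$. Let $[\sum_kx^kx^{k*}]_{G'}$ and $[\sum_ly^ly^{l*}]_{G''}$ have the same entry $w$ at $vv$. If
$w>0$, define vectors $\chi^{kl}$ on $G'\cup G''$ by
\begin{equation}\label{eq:glue}
\chi^{kl}:=y^l_vx^k/\sqrt w\ \text{ on }G',\qquad \chi^{kl}:=x^k_vy^l/\sqrt w\ \text{ on }G''.
\end{equation}
The two definitions agree at $v$, and $\sum_{k,l}\chi^{kl}\chi^{kl*}$ reproduces both partial
matrices. If $w=0$, the same is achieved by extending each $x^k$ and $y^l$ by zeros.

\begin{thm}\label{thm:mag}
If $G$ is a cactus, then for all magnitude bounds
\[
\conv\J_M(G)=\{[X]_G:X\succeq0,\ \ell_i^2\le X_{ii}\le u_i^2\text{ for }i\in V\}.
\]
If $G$ is not a cactus, then for all nondegenerate magnitude bounds $\conv\J_M(G)$ is not SDr.
\end{thm}

The first part is elementary, and we make no claim of novelty for it. The triangle is classical
\cite{GPW}, and similar rank arguments on cycles appear in \cite{ZT}.

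\begin{proof}
Let $G$ be a cactus. By diagonal scaling, it suffices to show that if $X\succeq0$ has unit diagonal,
then $[X]_G$ is a convex combination of matrices $[xx^*]_G$ with all $|x_i|=1$. Construction
\eqref{eq:glue} preserves the property that all entries of a vector have equal modulus, so it
suffices to treat one block. An edge is immediate.

For the cycle $1,\dots,n$, we show that every linear objective has the same minimum on the two
sets. By continuity we may assume that all its edge coefficients are nonzero. Let $X$ be optimal
for the semidefinite program, and let $S\succeq0$ be an optimal dual slack matrix. Then $SX=0$, and
the off-diagonal entries of $S$ are those of the objective. After a diagonal unitary change of
variables, $S_{12},\dots,S_{n-1,n}$ are real. Rows $2,\dots,n-1$ of $Sx=0$ form a real three-term
recurrence. Its solution space has dimension two and is closed under conjugation. If $X$ has rank
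one we are done. Otherwise $\ker S$ is this whole space, and hence $\re X=yy^T+y'y'^T$ with real
$y,y'\in\ker S$. The vector $x=y+\I y'$ has entries of modulus one and satisfies $Sx=0$, so $xx^*$
is optimal.

If $G$ is not a cactus, it contains a subdivision of a diamond. Since $G$ is connected, $V$ can be
partitioned into connected sets $V_0,\dots,V_3$ as in Lemma~\ref{lem:contract}, with $\Gamma$ a
diamond. Choose one bus in each set. If some bus has fixed magnitude, label its set $V_0$ and choose
that bus. Put $\hat x_i=u_i$ at the chosen buses and $\hat x_i=(\ell_i+u_i)/2$ elsewhere. Then $Z'$
satisfies the hypotheses of Proposition~\ref{prop:core} in configuration~II.
\end{proof}

\subsection{Angle Bounds}

Let $\mathcal D_5$ be the cone of real $5\times5$ matrices that are positive semidefinite and
entrywise nonnegative. Every matrix on an extreme ray of $\mathcal D_5$ either has rank one, or has
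rank three and nonzero off-diagonal entries exactly on a $5$-cycle \cite{Y,HL,BAD}. Matrices of the
second kind are not completely positive. We show that they do no harm after projection to Hermitian
matrices. Describing entries by angles, as we do below, is an idea taken from \cite{BJT,DDGH}.

\begin{proposition}\label{prop:dnn}
Suppose that $\omega:=\alpha_2-\alpha_1$ and $\omega':=\alpha_4-\alpha_3$ lie in $[0,\pi/2]$, and
let
\[
R:=\begin{pmatrix}1&0&0&0&0\\0&e^{\I\alpha_1}&e^{\I\alpha_2}&0&0\\
0&0&0&e^{\I\alpha_3}&e^{\I\alpha_4}\end{pmatrix}.
\]
Then $\conv\{xx^*:x\in R\,\R^5_+\}=\{RYR^*:Y\in\mathcal D_5\}$.
\end{proposition}

\begin{proof}
Rows and columns are indexed from $0$. The left side is a closed convex cone contained in the right
side. Let $Q$ be Hermitian with $x^*Qx>0$ for all nonzero $x\in R\,\R_+^5$, and put
$A:=\re(R^*QR)$. By separation it suffices to prove that $\langle A,Y\rangle\ge0$ for every extreme
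$Y\in\mathcal D_5$. The matrix $A$ is copositive, which settles rank one. So let $Y$ be supported on
the diagonal and the cycle $0,i,j,k,l$. By positive diagonal scaling we may assume that $Q$, and
hence $A$, has unit diagonal. For each pair $e$ of indices define $\phi_e\in[0,\pi]$ by
$-\cos\phi_e=\min(A_e,1)$. We use two facts.

(a) The three angles $\phi_e$ of any triple of indices sum to at least $\pi$. Otherwise increase
them strictly to angles $\phi'_e$ with sum $\pi$. Three planar unit vectors with mutual angles
$\pi-\phi'_e$ have a linear dependence with positive coefficients $s$. Their inner products
$-\cos\phi'_e$ exceed $A_e$, so $s^TAs<0$, a contradiction.

(b) If the five angles on the cycle sum to at least $\pi$, then $\langle A,Y\rangle\ge0$. Indeed,
decrease them to angles $\phi'_e\ge0$ with sum $\pi$. Successive rotations by $\pi+\phi'_e$ total
$6\pi$, so they define five planar unit vectors. Their Gram matrix $A'$ has
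$A'_e=-\cos\phi_e'\le A_e$ on the cycle. Thus $\langle A,Y\rangle\ge\langle A',Y\rangle\ge0$.

By (a) for the triple $\{0,i,l\}$ and by (b), it remains to prove that
\begin{equation}\label{eq:path}
\phi_{il}\le\phi_{ij}+\phi_{jk}+\phi_{kl}.
\end{equation}
We may assume that the right side is less than $\pi$. Write $Q_{12}=-\kappa e^{\I\gamma}$ with
$\kappa\ge0$. If $\kappa\le1$, the submatrix of $A$ on $\{1,2,3,4\}$ is the Gram matrix of unit
vectors $n_1,\dots,n_4$. Then \eqref{eq:path} is the spherical triangle inequality along
$n_i,-n_j,n_k,-n_l$.

Now let $\kappa>1$. We have $\phi_{12}=\pi-\omega$ and $\phi_{34}=\pi-\omega'$. Call a pair
$e=\{m,m'\}$ \emph{mixed} if $m\in\{1,2\}$ and $m'\in\{3,4\}$. For such a pair
$A_e=-\kappa\cos\gamma_e$, where $\gamma_e:=\gamma+\alpha_{m'}-\alpha_m$. Evaluating $Q$ at the
vectors $(0,e^{\I\beta},e^{\I\beta'})$ in $R\,\R_+^5$ shows that $\kappa\cos(\cdot)<1$ on the
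interval spanned by the four numbers $\gamma_e$. We may therefore take this interval, which has
length $\omega+\omega'\le\pi$, inside $(0,2\pi)$. On $[0,\pi]$ define
\[
\psi(\phi):=\arccos\Big(\frac{\cos\phi}{\kappa}\Big),\qquad\text{so that}\qquad
\psi'(\phi)=\frac{\sin\phi}{\sqrt{\kappa^2-1+\sin^2\phi}} .
\]
The function $\psi$ is strictly increasing and $1$-Lipschitz, and $\psi(\pi-\phi)=\pi-\psi(\phi)$.
Its derivative is symmetric about $\pi/2$ and increasing on $[0,\pi/2]$. Among subintervals of
$[0,\pi]$ of a given length, the integral of $\psi'$ is therefore least on the one that starts at
$0$. This means that
\begin{equation}\label{eq:super}
\psi(\phi)+\psi(\phi')-\psi(0)\le\psi(\phi+\phi')\qquad\text{if }\phi+\phi'\le\pi .
\end{equation}

Every mixed pair satisfies $\psi(\phi_e)\le\min(\gamma_e,2\pi-\gamma_e)$, with equality when
$\phi_e<\pi$. In particular equality holds for the mixed edges of the path $i,j,k,l$. No two such
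edges have $\gamma_e\le\pi\le\gamma_{e'}$, since this would give
$\psi(\phi_e)+\psi(\phi_{e'})=2\pi-(\gamma_{e'}-\gamma_e)\ge\pi$ and so $\phi_e+\phi_{e'}\ge\pi$.
After replacing every $\gamma_e$ by $2\pi-\gamma_e$ if necessary, we thus have
$\psi(\phi_e)=\gamma_e$ on all mixed edges of the path. Exactly one of the pairs $ij$, $il$, $ik$ is
not mixed.

\smallskip\noindent\emph{Case 1}: $ij$ is not mixed. Then
$\phi_{ij}+\phi_{kl}=2\pi-\omega-\omega'\ge\pi$, contrary to our assumption.

\smallskip\noindent\emph{Case 2}: $il$ is not mixed. Then $jk$ is not mixed either, and
$\gamma_{ij}-\gamma_{kl}=\pm\omega\pm\omega'$. Hence
\[
\phi_{il}-\phi_{jk}\le|\omega-\omega'|\le|\psi(\phi_{ij})-\psi(\phi_{kl})|\le\phi_{ij}+\phi_{kl}.
\]

\smallskip\noindent\emph{Case 3}: $ik$ is not mixed. Then
$\gamma_{il}=\gamma_{ij}+\gamma_{kl}-\gamma_{jk}$, and \eqref{eq:super} gives
\[
\psi(\phi_{il})\le\gamma_{il}\le\psi(\phi_{ij})+\psi(\phi_{kl})-\psi(0)\le\psi(\phi_{ij}+\phi_{kl}).
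\]
So $\phi_{il}\le\phi_{ij}+\phi_{kl}$. This proves \eqref{eq:path}.
\end{proof}

\begin{thm}\label{thm:ang}
The cone $\conv\J_A(G)$ is SDr for all angle bounds if and only if $G$ has no cycle of length at
least four. In that case it has a description with $O(|V|)$ linear constraints and $O(|V|)$
semidefinite blocks of order at most five.
\end{thm}

\begin{proof}
Suppose that $G$ has a cycle of length at least four, and split it into consecutive paths
$V_0,\dots,V_3$. For $(k,l)=(2,1),(1,0),(2,3)$, give the cycle edge $ij$ with $i\in V_k$ and
$j\in V_l$ the interval $I_{ij}=[0,1]$. Give every other edge of $G$ the interval $[-1,1]$, and let
$\hat x$ be the all-ones vector. The set $Z$ of Lemma~\ref{lem:contract} then satisfies the
hypotheses of Proposition~\ref{prop:core} in configuration~III, so the hull is not SDr.

If there is no such cycle, every block is an edge or a triangle. Constraint \eqref{eq:ang} is
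invariant under multiplication of $x$ by a complex scalar. So by \eqref{eq:glue} a partial matrix
lies in the hull if and only if its restriction to each block does. For an edge $ij$, the hull
consists of the $2\times2$ matrices $X\succeq0$ with $X_{ij}$ in the sector \eqref{eq:ang}. Indeed,
such a matrix is a positive semidefinite matrix of rank at most one plus a nonnegative diagonal
matrix.

Consider a triangle. The feasible vectors with a zero entry generate the three edge cones. A vector
with no zero entry is feasible if and only if its three phase differences lie in the polygon
\[
\Pi:=\{\delta\in I_{12}\times I_{23}\times I_{31}:\delta_1+\delta_2+\delta_3=0\}.
\]
Here we used that the sum is a multiple of $2\pi$ of absolute value less than $3\pi/2$. Call a
subset of $\Pi$ a \emph{cell} if it is a parallelogram, possibly degenerate, on which two of the
$\delta_k$ range independently over intervals.

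In the coordinates $(\delta_1,\delta_2)$, the upper and lower boundaries of $\Pi$ each have at most
one breakpoint and have slopes $0$ or $-1$. Vertical cuts through the breakpoints leave at most
three pieces. Each piece is a cell, or the union of a cell and a triangle on each side of which one
$\delta_k$ is constant. Such a triangle is the union of the three cells spanned by the half-sides at
its vertices. Thus $\Pi$ is a union of at most $12$ cells. Quartering them gives at most $48$ cells
whose two intervals have length at most $\pi/2$.

Up to a permutation and a common phase, the closure of the set of vectors with phases in such a cell
is a set $R\,\R^5_+$ as in Proposition~\ref{prop:dnn}. Let $R_\nu$ be these matrices, with rows
permuted accordingly. The hull for the triangle is therefore the set of matrices
\[
X^{12}+X^{23}+X^{31}+\textstyle\sum_\nu R_\nu Y_\nu R_\nu^*,\qquad Y_\nu\in\mathcal D_5,
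\]
where $X^{ij}$ lies in the cone of the edge $ij$, padded with zeros.
\end{proof}

\section{Conclusion}\label{sec:con}

The two-bus convex hull description of \cite{CAO} has no semidefinite counterpart on any network
with a cycle through four or more buses and nondegenerate bounds. This rests on no complexity
assumption, and it remains true after bound tightening, as long as the bounds stay nondegenerate,
and after any finite branching. For magnitude bounds alone and for angle bounds alone we found the
exact boundary between the networks that admit a description and those that do not.

With both kinds of bounds, the triangle is the only $2$-connected network left undecided. Our
obstruction needs the two independent scale parameters $a$ and $b$, and three variables supply only
one. By Proposition~\ref{prop:sos}, a description for the triangle, if one exists, cannot come from
a fixed level of the sum-of-squares hierarchy.

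\appendix
\section{Expansion of Semialgebraic Functions}

We use the analytic Abhyankar--Jung theorem \cite[Theorem 1.3 and Proposition 2.1]{PR}. It concerns
a monic polynomial whose coefficients are convergent power series in $(w,\xi)$. If the discriminant
is a monomial in $w$ times a unit, then for some $d$ all roots are convergent complex power series
in $(w^{1/d},\xi)$.

\begin{lemma}\label{lem:exp}
Let $\eta_1,\dots,\eta_N$ be semialgebraic functions of $(g,\xi)\in(0,\epsilon)^3\times\Xi$, where
$\Xi$ is an open ball. There are $\xi^0\in\Xi$ and integers $K,d\ge1$ such that, with $s$ as in
\eqref{eq:s}, each $\eta_j$ equals a convergent real power series in $(s,\xi-\xi^0)$ divided by a
monomial in $s$, for all small $s>0$ and all $\xi$ near $\xi^0$.
\end{lemma}

\begin{proof}
Each $\eta_j$ satisfies an equation $P_j(g,\xi,\eta_j)=0$, where $P_j$ is a squarefree polynomial of
positive degree in its last variable. It is also continuous off the zero set of a nonzero polynomial
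$E_j$. Let $\Delta(g,\xi)\ne0$ be the product of the $E_j$, the leading coefficients $\lambda_j$ of
the $P_j$, and the discriminants of the $P_j$.

Write $\Delta=\sum_\alpha c_\alpha(\xi)g^\alpha$. Among the exponents that occur, take the $\alpha$
for which $(\alpha_3,\alpha_2,\alpha_1)$ is lexicographically least. Choose $\xi^0\in\Xi$ with
$c_\alpha(\xi^0)\ne0$, and choose $K>\deg\Delta$. Substitute
\[
g_1=w_1,\qquad g_2=w_1^Kw_2,\qquad g_3=w_1^{K^2}w_2^Kw_3 .
\]
The image of $g^\alpha$ properly divides the image of every other monomial that occurs. So $\Delta$
becomes a monomial in $w$ times a unit at $(0,\xi^0)$, and the same is true of each of its factors.

The function $\lambda_j\eta_j$ is a root of a monic polynomial whose discriminant is that of $P_j$
times a power of $\lambda_j$. By the Abhyankar--Jung theorem, the roots of these polynomials are
convergent series in $s=w^{1/d}$ and $\xi-\xi^0$, for a common $d$. On the connected set where $w>0$
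is small and $\xi$ is near $\xi^0$, the roots of each polynomial are distinct and $\lambda_j\eta_j$
is continuous. Hence $\lambda_j\eta_j$ equals one root throughout this set. That series takes real
values on an open real set, so its coefficients are real. Dividing by $\lambda_j$ completes the
proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AB} K.~M. Anstreicher and S.~Burer. Computable representations for convex hulls of
low-dimensional quadratic forms. \emph{Math. Program.} 124:33--43, 2010.
\bibitem{BJT} W.~Barrett, C.~R. Johnson and P.~Tarazaga. The real positive definite completion
problem for a simple cycle. \emph{Linear Algebra Appl.} 192:3--31, 1993.
\bibitem{BKT} M.~Bodirsky, M.~Kummer and A.~Thom. Spectrahedral shadows and completely positive maps
on real closed fields. arXiv:2206.06312.
\bibitem{BAD} S.~Burer, K.~M. Anstreicher and M.~D\"ur. The difference between $5\times5$ doubly
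nonnegative and completely positive matrices. \emph{Linear Algebra Appl.} 431:1539--1552, 2009.
\bibitem{CAO} C.~Chen, A.~Atamt\"urk and S.~S. Oren. A spatial branch-and-cut method for nonconvex
QCQP with bounded complex variables. \emph{Math. Program.} 165:549--577, 2017. arXiv:1705.09057.
\bibitem{CHV} C.~Coffrin, H.~Hijazi and P.~Van Hentenryck. Strengthening the SDP relaxation of AC
power flows with convex envelopes, bound tightening, and valid inequalities. \emph{IEEE Trans. Power
Syst.} 32:3549--3558, 2017.
\bibitem{DDGH} P.~J.~C. Dickinson, M.~D\"ur, L.~Gijben and R.~Hildebrand. Irreducible elements of
the copositive cone. \emph{Linear Algebra Appl.} 439:1605--1626, 2013.
\bibitem{EB} A.~Eltved and S.~Burer. Strengthened SDP relaxation for an extended trust region
subproblem with an application to optimal power flow. arXiv:2009.12704.
\bibitem{GPW} R.~Grone, S.~Pierce and W.~Watkins. Extremal correlation matrices. \emph{Linear
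Algebra Appl.} 134:63--70, 1990.
\bibitem{HL} C.~L. Hamilton-Jester and C.-K. Li. Extreme vectors of doubly nonnegative matrices.
\emph{Rocky Mountain J. Math.} 26:1371--1383, 1996.
\bibitem{JM} C.~Josz and D.~K. Molzahn. Moment/sum-of-squares hierarchy for complex polynomial
optimization. arXiv:1508.02068.
\bibitem{KM} S.~Kuhlmann and M.~Marshall. Positivity, sums of squares and the multi-dimensional
moment problem. \emph{Trans. Amer. Math. Soc.} 354:4285--4301, 2002.
\bibitem{PR} A.~Parusi\'nski and G.~Rond. The Abhyankar--Jung theorem. \emph{J. Algebra}
365:29--41, 2012. arXiv:1103.2559.
\bibitem{Sch} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2:26--44,
2018. arXiv:1612.07048.
\bibitem{XLDL} Y.~Xu, C.~Lu, Z.~Deng and Y.-F. Liu. New semidefinite relaxations for a class of
complex quadratic programming problems. \emph{J. Global Optim.}, 2023. arXiv:2305.09934.
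\bibitem{Y} B.~Ycart. Extr\'emales du c\^one des matrices de type non n\'egatif, \`a coefficients
positifs ou nuls. \emph{Linear Algebra Appl.} 48:317--330, 1982.
\bibitem{ZT} B.~Zhang and D.~Tse. Geometry of injection regions of power networks. arXiv:1107.1467.
\end{thebibliography}

\end{document}
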